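# The Number of Models Built by Multiple-Model Linear Regression on a Saddle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-model linear regression (MMLR) repeatedly fits a linear model around a random unexplained data point and removes every point that the model predicts within a bound $\varepsilon$. This paper asks how many models the loop builds when the response is curved. For $y=x_1x_2$, or any other quadratic saddle in two variables, one model explains an area of order $\varepsilon L$, where $L=\log(1/\varepsilon)$. The expected number of models on $n$ uniform noiseless points is proved to have order $\log(1+n\varepsilon L)/(\varepsilon L)$ for all $n\le\varepsilon^{-1-1/\log L}$. For all larger $n$ it lies between $c/(\varepsilon\log L)$ and $C/\varepsilon$. So on big data, the freely shaped subsets of MMLR save at most a factor $O(\log\log(1/\varepsilon))$ over a grid of squares. For quadratics of rank at least three, the loop builds at least $cL/\varepsilon$ models on big data, although $O(1/\varepsilon)$ suffice.

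## 1 Introduction

Regression with several linear models describes a nonlinear dataset while keeping every piece interpretable. Both its cost and its interpretability depend on the number of models.

Lyu and Li [1] proposed the MMLR algorithm for this task. It fits a model on a small hypercube around a random data point, assigns to the model all remaining points that it predicts well, and repeats. The subsets can have any shape, which is presented as an advantage over partitions into hypercubes. The time bound in [1] is proportional to the number of models, which is treated as a parameter, and it assumes a piecewise linear response. However, the real-world benchmarks in [1] are smooth formulas. The first, Feynman I.12.1, is a product of two variables. How many models does the loop build on such data?

For $y=x_1x_2$, the least squares fit over a box centred at $v$ is the tangent plane at $v$, and its residual is $(x_1-v_1)(x_2-v_2)$. The points fitted within $\varepsilon$ form a hyperbolic cross of area $\Theta(\varepsilon L)$, where $L=\log(1/\varepsilon)$. A grid of squares needs $\Theta(1/\varepsilon)$ models, so one may hope that MMLR saves a factor $L$.

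This paper studies the noiseless form of the loop, with exact local fits and a common fitting bound.

> **Algorithm 1: MMLR with exact local fits**
>
> **Input:** a dataset $DS=\{(x_t,f(x_t))\}_{t\le n}$ and a fitting bound $\varepsilon$.
>
> 1. While $DS\neq\emptyset$, do steps 2–4.
> 2. Choose a uniformly random point $v$ of $DS$, called a *seed*.
> 3. Output the tangent plane $g$ of $f$ at $v$.
> 4. Remove from $DS$ all $(x,y)$ with $|y-g(x)|\le\varepsilon$.

For quadratic $f$, this is the random greedy independent set algorithm in a geometric graph. Three lines of earlier work are close, but none determines the size of its output.

1. Optimal triangulations of saddles have $\Theta(1/\varepsilon)$ pieces [2,3], and algebraic lattices give $\Theta(1/\varepsilon)$ points that avoid each other's crosses [4]. These are designed configurations rather than outputs of a random process.

2. The limit theory of random sequential adsorption [5] treats a fixed bounded shape. The arms of a cross reach across the whole domain.

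3. Random greedy independent sets are understood in triangle-free graphs [6] and through local limits [7]. The nibble of [8] is a modified process, and needs codegrees smaller than the degree by a large power of its logarithm. Here adjacent points typically share a fraction of order $1/L$ of their neighbours, while the logarithm of the degree must be followed up to $L/\log L$. Deleting triangles and applying [6] gives a lower bound of order only $\log L/(\varepsilon L)$.

This paper makes three contributions.

- For saddles in two variables, the expected number of models is determined up to a constant factor when $n\le\varepsilon^{-1-1/\log L}$, and up to a factor $\log L$ for every $n$ (Theorem 2). Although $O(1/(\varepsilon L))$ models explain 99% of the domain on average, the remainder uses up almost all of the saving.
- The unexplained set is shown to stay evenly spread over rectangles of all shapes (Theorem 1). This replaces the small-codegree assumption.
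- For quadratics of rank at least three, the loop is shown to lose a factor of order at least $L$ against constant models (Theorem 3).

Section 2 defines the problem and Section 3 develops the tools. Section 4 counts the models, and Section 5 lists what remains open. The longer proofs are in the appendices.

## 2 Preliminaries and Problem Definition

### 2.1 Counting the Models

**Definition 1 (Model Counting Problem).**

**Input:** A function $f=Q+\text{affine}$, where $Q$ is a quadratic form on $\mathbb R^k$, independent uniform points $x_1,\dots,x_n\in[0,1]^k$, and $\varepsilon>0$.

**Output:** The expectation of the number $M(n,\varepsilon)$ of models built by Algorithm 1.

The residual of the tangent plane at $v$ is $Q(x-v)$. Since the data are exchangeable, they may be scanned in index order. Then $x_t$ is a seed exactly when $|Q(x_t-v)|>\varepsilon$ for every earlier seed $v$. In particular, $\mathbb EM(n,\varepsilon)$ is nondecreasing in $n$.

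### 2.2 Runs on the Torus

Until Theorem 3, $k=2$ and $Q$ is indefinite. After an affine change of variables and multiplication of $\varepsilon$ by a constant, $Q(z)=z_1z_2$ and the domain is a parallelogram $\Omega\subset[0,\frac12]^2$.

Regard $\Omega$ as a subset of $\mathbb T=(\mathbb R/\mathbb Z)^2$. Write $\|\cdot\|$ for the distance to the nearest integer, and $|E|$ for the area of a set $E$. A *rectangle* is a product of two arcs. The *band* of $v$ is
$$B(v)=\{z:\|z_1-v_1\|\,\|z_2-v_2\|\le\varepsilon\}.$$
It is covered by the rectangles
$$P_j(v)=\{z:\|z_1-v_1\|\le2^{-j},\ \|z_2-v_2\|\le2^{j+1}\varepsilon\},\qquad 0\le j\le J=\lceil\log_2(1/\varepsilon)\rceil,\tag{1}$$
each of area at most $8\varepsilon$.

A *run* starts from a set $U_0$, which is $\mathbb T$ unless stated otherwise. It reads independent points $x_t$ with law $\mu=\chi\,dz$. If $x_t\in U_{t-1}$, then $x_t$ is a seed and $U_t=U_{t-1}\setminus B(x_t)$. Otherwise $U_t=U_{t-1}$. The expected number of seeds after $n$ steps is
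$$\sum_{t<n}\mathbb E\mu(U_t).\tag{2}$$
Algorithm 1 is the case where $\mu$ is uniform on $\Omega$.

Throughout, $\varepsilon$ is sufficiently small. The positive constants $c,C,C_0,C_1,C_2$ depend only on $Q$, and $C_\gamma$ may also depend on the parameter $\gamma$ introduced below. All $o(1)$ terms are uniform as $\varepsilon\to0$.

## 3 Mathematical Foundations

### 3.1 Lemmas related to Sampling Seeds

The first lemma is a continuous form of the stability theorem of Censor-Hillel, Haramaty and Karnin [9].

**Lemma 1.** *If two runs read the same points, then $\mathbb E\mu(U_t\triangle U_t')\le\mu(U_0\triangle U_0')$.*

*Proof.* Let $D=U_t\triangle U_t'$ and $W=U_t\cap U_t'$. A new point $x\in W$ removes $B(x)\cap D$ from $D$. A new point $x\in D$ adds at most $B(x)\cap W$ to $D$. Since $z\in B(x)$ exactly when $x\in B(z)$, the expected gain is at most the expected loss. ∎

**Lemma 2.** *Suppose that $\chi\le1/|\Omega|$, and that the nonzero values of $\chi$ on any square of side $\varepsilon^{1/4}$ differ by a factor of at most 2. Then every rectangle $S$ with sides at least $\varepsilon^{1/4}$ satisfies*
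$$\mathbb E\mu(S\cap U_t)\le C\Big(\frac1{1+\varepsilon Lt}+\varepsilon^{1/4}\Big)|S|.$$

*Proof.* See Appendix A. ∎

### 3.2 A Theorem related to the Measures of Unexplained Sets

To reverse Lemma 2, one must exclude the possibility that $U_t$ concentrates in a few thin rectangles, which a few seeds could remove. The proof compares each rectangle with its translates. For this reason the boundary of $\Omega$ is first softened, and Lemma 1 will restore it.

The constants $C_0,C_1,C_2$ appear in (4), Lemma 5 and Theorem 1. They do not depend on the following three parameters:
$$A=\max\Big\{100C_0,\frac1{|\Omega|}\Big\},\qquad\gamma=\min\Big\{\frac1{100},\frac1{40C_2A}\Big\},\qquad\kappa=\min\Big\{\frac1{100},\frac\gamma{2C_1}\Big\}.$$

Let $\chi(z)$ be the probability density proportional to $\exp(-\varepsilon^{-\gamma}\operatorname{dist}(z,\Omega))$, and let $\sigma=\varepsilon^{2\gamma}$. Then $\chi\le1/|\Omega|$, and $\chi$ is a constant at least 1 on $\Omega$. Moreover,
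$$\mu(\mathbb T\setminus\Omega)\le C\varepsilon^\gamma,\qquad\frac{\chi(z+w)}{\chi(z)}=1+O(\varepsilon^\gamma)\quad\text{for }|w|_\infty\le11\sigma.\tag{3}$$

Time is divided into stages by
$$\tau=\lceil1/(\varepsilon L)\rceil,\qquad t_i=(2^i-1)\tau,\qquad\theta_i=A2^{-i},\qquad0\le i\le I=\lfloor\kappa L/\log L\rfloor.$$
Note that $2^I=\varepsilon^{-o(1)}$. Put $y_i(S)=\mathbb E\mu(S\cap U_{t_i})/|S|$. For rectangles with sides at least $\sigma$, Lemma 2 gives
$$y_i(S)\le C_02^{-i},\qquad\mathbb E\,\#\{\text{seeds in }S\text{ by time }t_I\}\le C_0I\tau|S|\le\frac{2C_0\kappa|S|}{\varepsilon\log L}.\tag{4}$$

Let $N=\lfloor L/(10\log L)\rfloor$ and $T=\varepsilon^{-1/N}$, so that $L^{10}\le T\le L^{11}$. A *shape* is a pair of side lengths $r=(T^{-p},T^{-q})$, where $p,q\ge0$ are integers and the *depth* $d=p+q-N$ is nonnegative. Its area is $\varepsilon T^{-d}$.

A single nearby seed can remove a whole rectangle of shape $r$. Therefore its unexplained measure is not concentrated. The next definition ignores nearby seeds, which gives a larger set whose measure can be controlled.

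**Definition 2.** A seed $v$ is *$r$-far* from $z$ if
$$\|z_1-v_1\|>T\varepsilon/r_2\quad\text{or}\quad\|z_2-v_2\|>T\varepsilon/r_1.$$
Let $U_t^r$ be the set of $z$ that lie in the band of no $r$-far seed at time $t$. A run is *$\theta$-regular at time $t$* if
$$\mu(R\cap U_t^r)\le2^d\theta|R|$$
for every shape $r$, of depth $d$, and every rectangle $R$ of that shape. Let $G_i$ be the event that the run is $\theta_j$-regular at time $t_j$ for all $j\le i$.

The set $U_t^r$ contains $U_t$, decreases with $t$, and grows when either side of $r$ shrinks. Because $A\ge1/|\Omega|$, the event $G_0$ always holds, and the conditions with $d\ge I$ are automatic.

For a centre $o\in\mathbb T$ and a length $h>0$, define
$$\rho(z)=\frac{(h+\|z_1-o_1\|)(\varepsilon/h+\|z_2-o_2\|)}{\varepsilon}\ge1,\qquad\varphi_\alpha=(T+\rho)^{-\alpha}.$$
Put $\beta=\log2/\log T=o(1)$.

**Lemma 3.** *At a time when the run is $\theta$-regular, the following bounds hold.*

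*(a) Every rectangle $P$ satisfies $\mu(P\cap U)\le C\theta\max\{|P|,\varepsilon^\beta|P|^{1-\beta}\}$. If the sides of $P$ are at most those of a shape $r$, the same bound holds for $U^r$.*

*(b) $\int_U\varphi_1\,d\mu\le C\theta\varepsilon L^2$.*

*(c) For $\frac12\le\alpha\le1-\frac\gamma4$ and every $v$,*
$$\int_{B(v)\cap U}\varphi_\alpha\,d\mu\le C_\gamma\,\theta\varepsilon\,\varphi_\alpha(v)\log(T+\rho(v)).$$

*Proof.* See Appendix B. ∎

Fix $i<I$, a shape $r$ of depth $d<I$, and a rectangle $R$ of that shape with centre $o$. Set
$$Y=\frac{\mu(R\cap U^r_{t_{i+1}})}{2^d\theta_i|R|},\qquad X=Y\mathbf 1_{G_i}\in[0,1].$$
Let $\Phi_\alpha$ be the sum of the two functions $\varphi_\alpha$ with $h=r_1$ and $h=\varepsilon/r_2$. Write $\Phi=\Phi_{1-\gamma/2}$.

Changing one seed changes later seeds, which change others. The next lemma bounds the whole cascade, in the spirit of disagreement percolation [10].

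**Lemma 4.** *Let two runs from $\mathbb T$ read the sequences $(x_t)$ and $(x_t')$. Fix the first $s$ pairs, and suppose that the later pairs are independent, with $\Pr\{x_t=x_t'\in E\}\le\mu(E)$ for all $E$. Let $\Delta_t$ be the symmetric difference of the seed sets at time $t$. Let $\mathcal R$ be the event that both runs are $2\theta_j$-regular at time $t_j$ for all $j\le i$. Then, with regularity and $Y'$ measured by $\mu$,*
$$\mathbb E\big[|Y-Y'|;\mathcal R\big]\le C\sum_{v\in\Delta_s}\Phi(v)+C\sum_{s<t\le t_{i+1}}\mathbb E\big[\Phi(x_t)+\Phi(x_t');\,x_t\ne x_t'\big].$$

*Proof.* See Appendix C. ∎

**Lemma 5.** *Suppose that $\Pr(G_i^c)\le e^{-L^4}$. Let $|w_0|_\infty\le10\sigma$ and $S=R+w_0+[0,\sigma]^2$. Then*
$$\mathbb EX\le5y_{i+1}(S)/\theta_i+C_1\kappa+o(1).$$

*Proof.* See Appendix D. ∎

**Theorem 1.** *For each $i\le I$ there is an event $H_i\subset G_i$, determined by the first $t_i$ points, with $\Pr(H_i^c)\le e^{-L^4}$. On $H_i$, every square $S_0\subset\Omega$ of side $2\sigma$ and every $z\in S_0$ satisfy*
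$$\mu(B(z)\cap U_{t_i})\le C_2\,\varepsilon L\,\big(y_i(S_0)+\gamma\theta_i\big).\tag{5}$$

*Proof.* See Appendix E. ∎

## 4 Analysis of the Algorithm

### 4.1 Two Explanatory Variables

**Theorem 2.** *Let $Q$ be an indefinite form in two variables. For all sufficiently small $\varepsilon$ and all $n\ge1$,*
$$\frac c{\varepsilon L}\min\Big\{\log(1+n\varepsilon L),\frac L{\log L}\Big\}\le\mathbb EM(n,\varepsilon)\le\frac C{\varepsilon L}\min\big\{\log(1+n\varepsilon L),\,L\big\}.$$

*Proof.* A square of side $\sqrt\varepsilon$ contains at most one seed, so $M\le C/\varepsilon$. This gives the upper bound for $n\ge\varepsilon^{-1.1}$. For smaller $n$, apply Lemma 2 with $\mu$ uniform on $\Omega$ and $S=\mathbb T$, and sum in (2).

For the lower bound, use the softened law of Section 3.2. Fix a square $S_0\subset\Omega$ of side $2\sigma$, and put $b_i=2^iy_i(S_0)$. Then $b_0\ge1$, and $b_i\le C_0$ by (4).

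A point $z\in S_0\cap U_{t_i}$ survives to time $t_{i+1}$ if none of the next $2^i\tau$ points falls in $B(z)\cap U_{t_i}$. On $H_i$, inequality (5) shows that this has conditional probability at least $\exp(-4C_2(b_i+\gamma A))$. By the choice of $\gamma$,
$$b_{i+1}\ge2e^{-1/10}\,b_i\,e^{-4C_2b_i}-o(1).$$
If $b_i\le1/(40C_2)$, the right side is at least $1.6b_i-o(1)$. If $1/(40C_2)<b_i\le C_0$, it is at least a positive constant. Induction gives $b_i\ge c$ for all $i\le I$.

Summing over disjoint squares that fill at least half of $\Omega$ gives $\mathbb E\mu(U_{t_i})\ge c2^{-i}$. Since $U_t$ decreases, $\mathbb E\mu(U_t)\ge c/(1+\varepsilon Lt)$ for all $t\le t_I$.

Now start a second run from $U_0'=\Omega$, reading the same points. By Lemma 1 and (3), $\mathbb E\mu(U_t')\ge\mathbb E\mu(U_t)-C\varepsilon^\gamma$. As $2^I=\varepsilon^{-o(1)}$,
$$\mathbb E\mu(U_t')\ge\frac c{1+\varepsilon Lt}\qquad(t\le t_I).$$
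The second run ignores points outside $\Omega$, and the other points are uniform on $\Omega$. Its expected number of seeds after $n$ steps is therefore at most $\mathbb EM(n,\varepsilon)$. By (2),
$$\mathbb EM(n,\varepsilon)\ge\frac c{\varepsilon L}\log\big(1+\varepsilon L\min\{n,t_I\}\big).$$
Finally, $\log(1+\varepsilon Lt_I)\ge I\log2\ge cL/\log L$. ∎

### 4.2 More Explanatory Variables

In higher rank, triangles are rare and two known results suffice. Both concern the greedy independent set of a fixed graph scanned in uniformly random order.

- In a triangle-free graph with $n$ vertices and average degree $D$, its expected size is at least $n(D\log D-D+1)/(D-1)^2$, interpreted by continuity at $D=0,1$ [6].
- Deleting one vertex changes its expected size by at most an absolute constant [9].

**Theorem 3.** *If $Q$ has rank at least three, then for all sufficiently small $\varepsilon$ and all $n\ge1$,*
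$$\mathbb EM(n,\varepsilon)\ge\frac c\varepsilon\min\{\log(1+n\varepsilon),\,L\}.$$

*Proof.* See Appendix F. ∎

Constant models at heights $2\varepsilon$ apart fit every point with $O(1/\varepsilon)$ subsets. So for $n\ge\varepsilon^{-1.1}$, Algorithm 1 builds on average at least $cL$ times as many models as are needed.

## 5 Conclusion and Future Work

This paper counts the models built by the MMLR loop on quadratic responses. On a saddle, the count grows logarithmically with the size of the dataset until it is within a factor $O(\log\log(1/\varepsilon))$ of the count for a grid of squares.

Three questions remain. Firstly, that last factor is not removed here. It arises because regularity is required in all rectangles at once, which forces $T$ to be a power of $L$. The natural conjecture is that the upper bound of Theorem 2 is sharp for every $n$. Secondly, Theorem 3 is only a lower bound, and the true order may depend on the signature of $Q$. Lastly, noisy responses and the data-dependent fitting bounds of [1] are not covered.

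# Appendix

## A The Proof of Lemma 2

By covering, it suffices to treat a square $S$ of side $\varepsilon^{1/4}$. The first step is to show that every $E\subset S$ with $|E|\ge\varepsilon^{1/4}|S|$ satisfies
$$|\{(z,z')\in E^2:z'\in B(z)\}|\ge c\,\varepsilon L\,|E|^2/|S|.\tag{6}$$

Rescale $S$ to the unit square, and put $\ell=\lceil\log_2\varepsilon^{-1/2}\rceil$. Two points in one dyadic rectangle of area $2^{-\ell}$ then lie in each other's bands. Let $\nu$ be uniform on $E$, and let $\xi_1,\xi_2,\dots$ and $\eta_1,\eta_2,\dots$ be the binary digits of the two coordinates of a $\nu$-random point.

For $0\le j<\ell$, let $F_j$ be the event that two independent such points lie in the same dyadic $2^{-j}\times2^{j-\ell}$ rectangle and differ in $\xi_{j+1}$. These events are disjoint. Write $K^0,K^1$ for the left and right halves of such a rectangle $K$.

The binary entropy of $p$, in bits, is at most $2\sqrt{p(1-p)}$. Together with Cauchy–Schwarz, this gives
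$$\Pr(F_j)=2\sum_K\nu(K^0)\nu(K^1)\ge2^{1-\ell}\Big(\sum_K\sqrt{\nu(K^0)\nu(K^1)}\Big)^2\ge2^{-\ell-1}e_j^2,$$
where $e_j=H(\xi_{j+1}\mid\xi_{\le j},\eta_{\le\ell-j})$ is a conditional entropy.

The density of $\nu$ is at most $2^{\ell/2}$, so $H(\xi_{\le\ell},\eta_{\le\ell})\ge3\ell/2$. Hence
$$\sum_je_j\ge H(\xi_{\le\ell}\mid\eta_{\le\ell})\ge\ell/2.$$
Therefore $\sum_j\Pr(F_j)\ge\ell2^{-\ell}/8$, which proves (6).

Put $u_t=\mu(S\cap U_t)/|S|$ and $u_*=\varepsilon^{1/4}/|\Omega|$. When $u_t>u_*$, inequality (6) applies to $E=S\cap U_t\cap\{\chi>0\}$. The conditional expectation of $u_t-u_{t+1}$ is thus at least $c\varepsilon L(u_t-u_*)_+^2$.

By Jensen's inequality, $a_t=(\mathbb Eu_t-u_*)_+$ satisfies $1/a_{t+1}\ge1/a_t+c\varepsilon L$ whenever $a_{t+1}>0$. Since $a_0\le1/|\Omega|$, the lemma follows. ∎

## B The Proof of Lemma 3

**(a)** Suppose that $|P|\le\varepsilon$. Round both sides down to powers of $T$. This gives a shape $s$ of area at least $|P|/T^2$, whose depth $d$ satisfies $2^d\le4(\varepsilon/|P|)^\beta$.

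Cover $P$ by rectangles of shape $s$ with total area at most $4|P|$, and use $U\subset U^s$. If the sides of $P$ are at most those of $r$, then also $U^r\subset U^s$. If $|P|>\varepsilon$, first cut $P$ into rectangles of area between $\varepsilon/2$ and $\varepsilon$.

**(b)** For each $z$, take the largest $p,q\in\{0,\dots,J\}$ with $\|z_1-o_1\|\le2^{-p}$ and $\|z_2-o_2\|\le2^{-q}$. Then $\varphi_1(z)\le4\min\{1,\varepsilon2^{p+q}\}$. By (a), the points of $U$ with given $(p,q)$ have measure at most $C\theta\max\{2^{-p-q},\varepsilon\}$. Each of the $O(L^2)$ pairs thus contributes at most $C\theta\varepsilon$.

**(c)** Put $X_1=h+\|v_1-o_1\|$ and $X_2=\varepsilon/h+\|v_2-o_2\|$, so that $\rho(v)=X_1X_2/\varepsilon$. Let $s_1=2^{-j}$ and $s_2=2^{j+1}\varepsilon$. For $z\in P_j(v)$,
$$(h+\|z_1-o_1\|)^{-\alpha}\le6(s_1+X_1)^{-\alpha}\sum_{p\ge0}2^{\alpha p}\mathbf 1_{E_p}(z_1).\tag{7}$$
Here $E_0$ is the arc of radius $s_1$ about $v_1$, and $E_p$ for $p\ge1$ is the arc of radius $2^{-p}s_1$ about $o_1$. If $X_1\ge2s_1$, the term $p=0$ proves (7). Otherwise use the largest $p$ with $z_1\in E_p$; when there is no largest $p$, the sum is infinite.

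The analogous bound holds in the second coordinate. The product of the arcs with indices $p$ and $q$ has area at most $8\varepsilon2^{-p-q}$. By (a), its intersection with $U$ has measure at most $C\theta\varepsilon2^{-(1-\beta)(p+q)}$. The resulting double series converges because $1-\beta-\alpha\ge\gamma/8$.

Combining this estimate with the bound $\varphi_\alpha\le T^{-\alpha}$ gives
$$\int_{P_j(v)\cap U}\varphi_\alpha\,d\mu\le C_\gamma\theta\varepsilon\Big(T+\frac{(s_1+X_1)(s_2+X_2)}\varepsilon\Big)^{-\alpha}\le C_\gamma\theta\varepsilon\Big(\Lambda+\frac{2^{-j}X_2}\varepsilon+2^{j+1}X_1\Big)^{-\alpha},$$
where $\Lambda=T+\rho(v)$.

The last two summands have product $2\rho(v)\ge2$. Hence both are at most $\Lambda$ for only $O(\log\Lambda)$ values of $j$. The other values of $j$ contribute geometric series with total $O(\Lambda^{-\alpha})$. Summing over the cover (1) proves (c). ∎

## C The Proof of Lemma 4

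**Direct effect of a seed.** Take $h=\varepsilon/r_2\ge r_1$. Consider the points $z\in R\cap B(v)$ with $\|z_1-v_1\|>Th$, and put $a=\|v_1-o_1\|$.

If such a point exists, then $a\ge(T-\frac12)h$ and $\|z_1-v_1\|\ge a/2$. Consequently
$$\|z_2-v_2\|\le2\varepsilon/a\le r_2/2.$$
It follows that $\|v_2-o_2\|\le r_2$, and so $T+\rho(v)\le Ca/h$.

All these points lie in one rectangle with sides $r_1$ and $4\varepsilon/a$. On $\mathcal R$, Lemma 3(a) bounds the measure of its intersection with $U^r_{t_{i+1}}$, for either run, by
$$C2^d\theta_i|R|(h/a)^{1-\beta}\le C2^d\theta_i|R|\,\varphi_{1-\beta}(v).$$
The points with $\|z_2-v_2\|>T\varepsilon/r_1$ are treated symmetrically, with $h=r_1$.

A point that belongs to $U^r$ in exactly one run lies in the band of an $r$-far seed from $\Delta$. Therefore, on $\mathcal R$,
$$|Y-Y'|\le C\sum_{v\in\Delta_{t_{i+1}}}\Phi_{1-\beta}(v).\tag{8}$$

**The cascade.** Put $\vartheta_t=\theta_j$ for $t_j\le t<t_{j+1}$. With $C_\gamma$ from Lemma 3(c), define
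$$\alpha_t=1-\frac\gamma2+4C_\gamma\varepsilon\sum_{u<t}\vartheta_u,\qquad Z_t=\sum_{v\in\Delta_t}\Phi_{\alpha_t}(v).$$
Since
$$\varepsilon\sum_{u<t_I}\vartheta_u=\varepsilon AI\tau=o(1),\tag{9}$$
all the exponents $\alpha_t$ are at most $1-\gamma/4\le1-\beta$.

Suppose that both runs are $2\vartheta_t$-regular at time $t$. A common next point enters $\Delta$ only if it falls in
$$U_t\triangle U_t'\subset\bigcup_{v\in\Delta_t}B(v)\cap(U_t\cup U_t').$$
Apply Lemma 3(c) to both runs and to each of the two summands of $\Phi$. The expected contribution to $Z_{t+1}$ from $v$ itself and from a common next point in $B(v)$ is, for each summand, at most
$$\varphi_{\alpha_{t+1}}(v)\big(1+4C_\gamma\varepsilon\vartheta_t\log(T+\rho(v))\big)\le\varphi_{\alpha_t}(v).$$
Thus the increase of the exponent pays for the new disagreements. A pair with $x_{t+1}\ne x_{t+1}'$ adds at most $\Phi(x_{t+1})+\Phi(x_{t+1}')$.

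Stop at the first $t\in[s,t_{i+1})$ at which either run is not $2\vartheta_t$-regular. No stop occurs on $\mathcal R$. Summing the expected increments of the stopped nonnegative process $Z_t$, and using (8), proves the lemma. ∎

## D The Proof of Lemma 5

All unexplained sets in this proof are taken at time $t_{i+1}$.

**Comparison with translates.** Fix $w\in w_0+[0,\sigma]^2$. Let a second run read points of density $\chi(\cdot+w)$, coupled maximally with the points of the first run. By (3), on the event $x_t\neq x_t'$ both points have subprobability densities at most $C\varepsilon^\gamma$.

The translate of the second run by $w$ has the law of the first. With (3), this gives $\Pr(\mathcal R^c)\le2e^{-L^4}$. Also
$$\int\Phi\,dz\le2\int\Big(\frac\varepsilon{\|z_1\|\|z_2\|}\Big)^{1-\gamma/2}dz\le C_\gamma\varepsilon^{1-\gamma/2}.$$
Since $t_I=\varepsilon^{-1-o(1)}$, Lemma 4 with $s=0$ yields
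$$\mathbb E[|Y-Y'|;\mathcal R]\le C_\gamma t_I\varepsilon^{1+\gamma/2}=o(1).$$
Using $X\le\min\{Y,1\}$ and (3) again,
$$\mathbb EX\le(1+o(1))\frac{\mathbb E\mu((R+w)\cap U^r)}{2^d\theta_i|R|}+o(1).$$

Now average over $w$. The average of $\mathbf 1_{R+w}$ is supported on $S$, and it is at most $\prod_{l=1,2}\min\{1,r_l/\sigma\}\le4|R|/|S|$. Therefore
$$\mathbb EX\le\frac{5\,\mathbb E\mu(S\cap U^r)}{2^d\theta_i|S|}+o(1).\tag{10}$$

**Restoring the nearby seeds.** Form shapes $r=r^{(d)},r^{(d-1)},\dots,r^{(0)}$ by repeatedly multiplying a shortest side by $T$. Each new side is at most $\sqrt{T\varepsilon}\le\sigma$. So all these shapes have sides at most those of $S$. Put $V_e=U^{r^{(e)}}$ and $V_{-1}=U$.

Fix $0\le e\le d$ and write $s=r^{(e)}$. If $z\in V_e\setminus V_{e-1}$, then $z\in B(v)$ for a seed $v$ of the following kind.

- If $e\ge1$ and the second side was enlarged, then $\varepsilon/s_2<\|z_1-v_1\|\le T\varepsilon/s_2$. The case of the first side is symmetric.
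- If $e=0$, then $\|z_1-v_1\|\le Ts_1$ and $\|z_2-v_2\|\le Ts_2$, where $s_1s_2=\varepsilon$.

Split dyadically as in (1). In each case, $z-v$ lies in a fixed union of $O(\log T)$ rectangles of area $O(\varepsilon)$, whose sides are at least those of $s/T$. Cover this union by fixed rectangles $K$ of shape $s/T$, with total area at most $C\varepsilon\log T$.

The shape $s/T$ has depth $e+2$, and $V_e\subset U^{s/T}$. On $G_i$, therefore,
$$\mu((v+K)\cap V_e)\le2^{e+2}\theta_i|K|.$$
The set $v+K$ meets $S$ only if $v\in S-K$. This is a rectangle with sides at least $\sigma$ and area at most $4|S|$. The seed count in (4) now gives
$$\mathbb E\big[\mu(S\cap(V_e\setminus V_{e-1}));G_i\big]\le C2^e\theta_i\cdot\varepsilon\log T\cdot\frac{\kappa|S|}{\varepsilon\log L}\le C\kappa2^e\theta_i|S|.$$

Sum over $e$, and note that $G_i^c$ contributes $o(\theta_i|S|)$. The result is
$$\mathbb E\mu(S\cap U^r)\le\big(y_{i+1}(S)+C\kappa2^d\theta_i+o(\theta_i)\big)|S|.$$
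Substitution in (10) finishes the proof. ∎

## E The Proof of Theorem 1

The proof uses Freedman's inequality [11]. If a martingale has increments at most $b$ and total conditional variance at most $V$, then it exceeds its initial value by $u$ with probability at most $\exp(-u^2/(2V+2bu))$. Rare failures are handled by stopping, as in the method of typical bounded differences [12].

The induction proves $\Pr(H_i^c)\le\varepsilon^{-5i}e^{-L^5}$, which is at most $e^{-L^4}$. For $i=0$, take the sure event. Inequality (5) then follows from (1) and $y_0(S_0)\ge1$. Now assume the claim for some $i<I$.

**Concentration.** Let $\mathcal F_t$ be generated by the first $t$ points, and put $\pi_t=\Pr(G_i^c\mid\mathcal F_t)$. Stop at the first $t\le t_{i+1}$ with $\pi_t>\varepsilon^4$. By Doob's inequality, a stop has probability at most $\varepsilon^{-4}\Pr(G_i^c)$. At any time $t<t_{i+1}$ before the stop, the run is $\vartheta_t$-regular, since otherwise $\pi_t=1$. If there is no stop, then $G_i$ holds.

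Fix $R$ and consider the martingale $\mathbb E[X\mid\mathcal F_t]$. Given $\mathcal F_{t-1}$, let $g(v)$ and $\pi(v)$ be the values of this martingale and of $\pi_t$ when $x_t=v$.

Compare $x_t=v$ with $x_t=v'$, using the same later points. Then $\Delta_t\subset\{v,v'\}\cap U_{t-1}$. Since $0\le X\le1$ and $X=0$ off $G_i$, Lemma 4 gives
$$g(v)-g(v')\le a(v)+a(v')+\pi(v'),\qquad a=C\Phi\mathbf 1_{U_{t-1}}.\tag{11}$$

Averaging (11) over $v'$ shows that, up to the stop, each increment is at most $2\sup a+\varepsilon^4\le CL^{-9}$. Applying (11) in both orders bounds the conditional variance by $C(\int a^2\,d\mu+\varepsilon^4)$.

Now $\Phi^2\le CT^{-(1-\gamma)}\Phi_1\le CL^{-8}\Phi_1$. By Lemma 3(b) and (9), the total conditional variance up to the stop is at most
$$CL^{-6}\,\varepsilon\sum_{t<t_I}\vartheta_t+C\varepsilon^4t_I\le CL^{-6}.$$
Freedman's inequality gives
$$\Pr\{\text{no stop and }X>\mathbb EX+\gamma\}\le e^{-L^5}.\tag{12}$$

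**Regularity at the next stage.** For each shape of depth less than $I$, take an evenly spaced grid of $\lceil1/r_1\rceil\lceil1/r_2\rceil$ rectangles of that shape. Any rectangle of the shape is covered by at most nine of them. There are at most $L^2$ such shapes and $T^I\le\varepsilon^{-11\kappa}$, so there are at most $\varepsilon^{-3}$ grid rectangles in total.

Let $H_{i+1}$ be the event that no stop occurs and $X\le\mathbb EX+\gamma$ for every grid rectangle. By (12),
$$\Pr(H_{i+1}^c)\le\varepsilon^{-4}\Pr(H_i^c)+\varepsilon^{-3}e^{-L^5}\le\varepsilon^{-5(i+1)}e^{-L^5}.$$
On $H_{i+1}$, Lemma 5 and the choice of $\kappa$ give
$$Y\le5y_{i+1}(S)/\theta_i+2\gamma\tag{13}$$
for every grid rectangle and every $S$ allowed in that lemma. By (4), an arbitrary rectangle of one of these shapes then has
$$Y\le9\Big(\frac{5C_0}{2A}+2\gamma\Big)<\frac12.$$
Since $\theta_{i+1}=\theta_i/2$, this proves $H_{i+1}\subset G_{i+1}$.

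**The bound on bands.** Let $z\in S_0$ and use the cover (1). Only $O(\gamma L)$ of the rectangles $P_j(z)$ have a side longer than $\sigma$. By Lemma 3(a), they contribute at most $C\varepsilon L\gamma\theta_{i+1}$ in total.

Each other $P_j(z)$ has area $8\varepsilon$. Divide one of its sides by 8, and round both sides down to powers of $T$. The resulting shape has depth at most 2, and $P_j(z)$ is covered by grid rectangles $R$ of this shape with total area $O(\varepsilon)$.

These $R$ have sides at most $\sigma$ and lie within distance $3\sigma$ of $S_0$. For each one, $w_0$ can be chosen so that $S\subset S_0$, and then $y_{i+1}(S)\le4y_{i+1}(S_0)$. By (13),
$$\mu(P_j(z)\cap U_{t_{i+1}})\le C\varepsilon\big(y_{i+1}(S_0)+\gamma\theta_{i+1}\big).$$
Summing over $j$ proves (5) for $i+1$, with a constant independent of $A$, $\gamma$ and $\kappa$. ∎

## F The Proof of Theorem 3

Join two data points when $|Q(x-x')|\le\varepsilon$. Project away the kernel of $Q$, and choose coordinates with $Q=\sum\pm z_l^2$. The differences $a=x_1-x_2$ and $b=x_1-x_3$ have a bounded joint density with bounded support. For upper bounds on probabilities they may therefore be replaced, at a constant cost, by independent standard Gaussian vectors.

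Majorize the indicator of $[-\varepsilon,\varepsilon]$ by a Fejér kernel. As the rank is at least three, an edge has probability at most
$$C\varepsilon\int(1+\lambda^2)^{-3/4}\,d\lambda\le C\varepsilon.$$

A triangle forces all entries of the Gram matrix $\Gamma$ of $(a,b)$ with respect to $Q$ to be at most $2\varepsilon$ in absolute value. If a symmetric $2\times2$ matrix $W$ has eigenvalues $\lambda_1,\lambda_2$, then
$$|\mathbb Ee^{\mathrm i\operatorname{tr}(W\Gamma)}|\le\prod_{l=1,2}(1+4\lambda_l^2)^{-3/4}.$$
Use Fejér kernels in the three entries of $\Gamma$, and pass to eigenvalues. The triangle probability is at most
$$C\varepsilon^3\iint_{|\lambda_1|,|\lambda_2|\le C/\varepsilon}\frac{|\lambda_1-\lambda_2|\,d\lambda_1\,d\lambda_2}{(1+\lambda_1^2)^{3/4}(1+\lambda_2^2)^{3/4}}\le C\varepsilon^{5/2}.$$

Suppose that $n\le\varepsilon^{-1.1}$, and delete every vertex that lies in a triangle. The expected number deleted is $O(n^3\varepsilon^{5/2})=o(\min\{n,1/\varepsilon\})$. By [9], the expected greedy size changes by at most the same order.

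By Markov's inequality, with probability at least $1/2$ the remaining triangle-free graph has at least $n/2$ vertices and average degree at most $Cn\varepsilon$. The bound of [6] then gives $\mathbb EM(n,\varepsilon)\ge c\log(1+n\varepsilon)/\varepsilon$. Larger $n$ follow by monotonicity. ∎
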